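# THE NUMBER OF RETURN STATES NEEDED BY SEMI-REGENERATIVE IMPORTANCE SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Semi-regenerative importance sampling restarts the likelihood ratio whenever a Markov chain enters a chosen set of return states. We ask how many return states are needed to bring the relative asymptotic variance of an estimated mean hitting time down to $e^{\Lambda}$. For $\Lambda$ above a logarithmic threshold, we bound this number from both sides in terms of $\sum_x 1/(\Lambda+\log(1/u(x)))$, where $u(x)$ is the probability that a zero-variance regenerative cycle visits $x$.

The upper bound holds for finite chains and Markovian samplers whose transitions have probabilities bounded below and can be undone in boundedly many steps. It has an additional term for the states needed to make the likelihood ratio square integrable. The lower bound assumes short mean return times and sums over the interior of a homogeneous lattice region governed by one exponential twist. It covers every sampler whose steps stay away from that twist.

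The bounds match for the reliability model of Calvin, Glynn, and Nakayama (2001), with $D$ component types, redundancy $r$, equal failure rates, a stable repair queue, and failure biasing parameter $1/2$. For $C\log r\le\Lambda\le cr$, the number needed has order $r/\Lambda$, $r^{3/2}/\Lambda^{1/2}$, $r^2\log(r/\Lambda)$, and $r^{D-1}$ when $D=1$, $D=2$, $D=3$, and $D\ge4$, respectively.

## 1 INTRODUCTION

When importance sampling is applied to a Markov chain, each simulated transition contributes a factor to the likelihood ratio. A persistent error in the change of measure therefore produces a variance that is exponential in the length of the path (Glynn 1995). Regenerative cycles do not cure this if the rare set is many steps away. Static changes of measure can be inefficient even for two queues in tandem (Glasserman and Kou 1995; de Boer 2006). The usual remedy is to derive a state-dependent sampler from a large-deviations analysis of the model (Dupuis and Wang 2007).

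Calvin, Glynn, and Nakayama (2001) proposed another remedy, based on their semi-regenerative method (see also Calvin, Glynn, and Nakayama 2006). One keeps the simple change of measure, cuts the path at every visit to a set $A$ of return states, and combines the pieces by solving a linear system with $|A|$ unknowns. They gave central limit theorems for a fixed $A$. In their experiments, enlarging $A$ sometimes helped a great deal and sometimes did not help.

The value of this remedy depends on how large $A$ must be. One return state gives the regenerative method. At the other extreme, Cheng and Weare (2024) show that starting trajectories from every state gives polynomial relative variance under locality and connectivity conditions, but the linear system is then as large as the original problem. We know of no earlier result that determines the trade-off between these extremes.

We show that the trade-off is governed by a local rule. Suppose the target relative variance is $e^\Lambda$, and a zero-variance cycle visits $x$ with probability $u(x)$. Then the density of return states near $x$ should be of order
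$$\frac{1}{\Lambda+\log(1/u(x))}.$$
Theorem 3 proves that the resulting total suffices for chains and Markovian samplers with probabilities bounded below and locally reversible moves, once the likelihood ratio is square integrable. It needs no geometric, mixing, or detailed-balance assumption. Theorem 4 proves that the same density is necessary in the interior of a homogeneous lattice region, provided mean return times are short, one exponential twist governs the region, and the sampler stays away from that twist.

We then settle the question for the reliability model of Calvin, Glynn, and Nakayama (2001), with equal failure rates and a stable repair queue. There are $r^D$ operational states. For their sampler and $C\log r\le\Lambda\le cr$, the smallest adequate return set has the following order (Theorem 7).

| Component types $D$ | 1 | 2 | 3 | $\ge4$ |
|---|---|---|---|---|
| Return states | $r/\Lambda$ | $r^{3/2}/\Lambda^{1/2}$ | $r^2\log(r/\Lambda)$ | $r^{D-1}$ |

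Dimension three is critical. Above it, the variance is exponential for every set of $cr^{D-1}$ return states and polynomial for some set of $Cr^{D-1}$ return states. Theorem 7 also covers all other static samplers when $D\ge2$. For population overflow in Jackson networks with equal loads, mismatched static samplers fare worse: they need at least a fraction of order $1/\Lambda$ of all states (Theorem 9).

Several tools have precedents. Cutting paths at level sets is standard in splitting (Dean and Dupuis 2009) and milestoning (Aristoff, Bello-Rivas, and Elber 2016). We position the cuts by the shifting argument of Hochbaum and Maass (1985), with spacing graded as in a Whitney decomposition. Proposition 2 is a sensitivity estimate of the kind in Thiede, Van Koten, and Weare (2015) and Cheng and Weare (2024). Proposition 6 is a discrete relative of the Harnack inequality of Wang (1997). Ghadiri and Yang (2025) obtain a related trade-off between deleted states and the condition number of a linear system.

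Our criterion throughout is the variance in the central limit theorem. It can differ greatly from the sample size needed for a small error with high probability (Chatterjee and Diaconis 2018), which we do not study.

Section 2 defines the estimator and the function $u$. Sections 3 and 4 prove the upper and lower bounds, and Section 5 evaluates them for the two models.

## 2 MATHEMATICAL FRAMEWORK

Let $X$ be an irreducible Markov chain with transition matrix $Q$ on a countable set $S$. Fix a nonempty $S_0\subset S$ whose complement $S_1$ has $N$ states, where $2\le N<\infty$. We suppose that the states of $S_1$ communicate without entering $S_0$. Let $\Gamma$ be the hitting time of $S_0$, let $f>0$ be a reward function, and put
$$\eta(x)=E_x\sum_{j<\Gamma}f(X_j).$$
We want to estimate $\eta(w)$ for a given $w\in S_1$.

### 2.1 Regenerative Cycles

Let $\tau_w=\inf\{j\ge1:X_j=w\}$. A *cycle* is the path from $w$ up to time $\tau_w\wedge\Gamma$. Put
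$$U=\sum_{j<\tau_w\wedge\Gamma}f(X_j),\qquad V=I(\Gamma<\tau_w),\qquad \gamma=E_wV,$$
so that $\eta(w)=E_wU/\gamma$. For $x\in S_1$, let $I_x$ indicate that the cycle visits $x$, and define
$$u(x)=\frac12\left(\frac{E_w[UI_x]}{E_wU}+\frac{E_w[VI_x]}{E_wV}\right),\qquad \Lambda_x=\Lambda+\log\frac1{u(x)}.$$
The two fractions are the probabilities of visiting $x$ under the zero-variance measures for $E_wU$ and $E_wV$. Note that $0<u\le1$.

We also use the following quantities.

- $g(x)=E_wI_x$, and $\nu(x)$ is the expected number of visits to $x$ before the cycle ends.
- $G(x)=\nu(x)/\gamma$ is the expected number of visits to $x$ before $\Gamma$, starting from $w$.
- Starting from $x$, stop at the first time $j\ge0$ with $X_j\in\{w\}\cup S_0$. Then $h(x)$ is the probability of stopping in $S_0$, and $t(x)$ is the expected reward before stopping.

Thus $h(w)=t(w)=0$, and $E_w[VI_x]=g(x)h(x)$ for $x\ne w$. The strong Markov property gives
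$$\eta(x)=t(x)+(1-h(x))\,\eta(w),\qquad x\in S.\tag{1}$$

### 2.2 The Semi-Regenerative Estimator

A *return set* is a set $A$ with $w\in A\subset S_1$. A *trajectory* starts at some $a\in A$ and ends at $T=\inf\{j\ge1:X_j\in A\cup S_0\}$. Write $Y=X_T$ and $B=\sum_{j<T}f(X_j)$. For $a,y\in A$, let
$$b(a)=E_aB,\qquad M(a,y)=E_a[I(y=a)-I(y=Y)].$$
Then $\eta=M^{-1}b$ on $A$, and $M^{-1}(w,a)=G(a)$.

For each $a$, let $P_a^*$ be a sampling measure for trajectories from $a$ that dominates $P_a$, and let $L$ be the likelihood ratio. Out of $n$ independent trajectories, use $\lfloor np_a\rfloor$ under $P_a$ to estimate $b(a)$. Use another $\lfloor np_a^*\rfloor$ under $P_a^*$ to estimate row $a$ of $M$, by averaging $L[I(y=a)-I(y=Y)]$. The weights $p_a,p_a^*$ are positive and sum to one. The estimator is $\hat\eta_n=\hat M^{-1}\hat b$.

Put $Z=\eta(a)-\eta(Y)$, $s_a^2=\mathrm{Var}_a(B)$, and $\sigma_a^2=\mathrm{Var}_a^*(LZ)$. In this notation, Theorem 8 of Calvin, Glynn, and Nakayama (2001) gives the following.

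**Proposition 1.** *If $E_a^*[L^2;Y\ne a]<\infty$ for all $a\in A$, then $n^{1/2}(\hat\eta_n(w)-\eta(w))$ is asymptotically normal with mean zero and variance*
$$\sum_{a\in A}G(a)^2\left(\frac{s_a^2}{p_a}+\frac{\sigma_a^2}{p_a^*}\right).$$

Taking the infimum over the weights and dividing by $\eta(w)^2$ gives
$$\mathrm{RV}(A)=\frac1{\eta(w)^2}\Big(\sum_{a\in A}G(a)(s_a+\sigma_a)\Big)^2\in[0,\infty].$$
The variance of their unstratified importance-sampling estimator corresponds to one choice of weights, so lower bounds on $\mathrm{RV}(A)$ apply to it too. When all the $P_a^*$ come from one transition matrix $Q^*$, define
$$d(\Lambda)=\min\{|A|:\mathrm{RV}(A)\le e^\Lambda\}.$$

The next estimate links the variance to $u$.

**Proposition 2.** *For every $x\in S_1$,*
$$G(x)\sum_yQ(x,y)\,|\eta(x)-\eta(y)|\le4u(x)\eta(w).$$

*Proof.* Let $x\ne w$, and let $F$ be $t$ or $h$. Let $\chi(y)$ be the probability of reaching $x$ from $y$ before $\{w\}\cup S_0$, with time zero included. Then $F(y)\ge\chi(y)F(x)$, and $\sum_yQ(x,y)(1-\chi(y))=g(x)/\nu(x)$. Hence
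$$\nu(x)\sum_yQ(x,y)(F(x)-F(y))^+\le g(x)F(x).$$
Since $QF(x)\le F(x)$, the negative parts satisfy the same bound. By (1), the left side in the proposition is at most
$$2\eta(w)\left(\frac{g(x)t(x)}{E_wU}+\frac{g(x)h(x)}{\gamma}\right).$$
Now use $g(x)t(x)\le E_w[UI_x]$.

For $x=w$, use (1) together with $G(w)=1/\gamma$, $Qh(w)=\gamma$, $Qt(w)\le E_wU$, and $u(w)=1$. ∎

## 3 CONSTRUCTING A RETURN SET

In this section the sampler is given by a matrix $Q^*$.

**Assumption 1.** *The rows of $Q$ and $Q^*$ indexed by $S_1$ have the same supports, and their nonzero entries are at least $p$. If $x,y\in S_1$ and $Q(x,y)>0$, then some path in $S_1$ leads from $y$ to $x$ in at most $m_0$ transitions.*

The second moment of the likelihood ratio is governed by $R(x,y)=Q(x,y)^2/Q^*(x,y)$, with $0/0=0$.

**Assumption 2.** *There are a return set $A_0$ and a positive function $v$ on $S_1\setminus A_0$ such that*
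$$\sum_{y\in S_1\setminus A_0}R(x,y)v(y)\le v(x),\qquad x\in S_1\setminus A_0.$$

This holds whenever the trajectories defined by $A_0$ have square-integrable likelihood ratios: take $v(x)=E_x^*L^2$. No bound on these second moments is required.

**Theorem 3.** *Under Assumptions 1 and 2, there is a constant $C$, depending only on $p$ and $m_0$, such that for every $\Lambda\ge C\log N$,*
$$d(\Lambda)\le C|A_0|+C\sum_{x\in S_1}\frac1{\Lambda_x}.$$
*In particular, $d(\Lambda)\le C(|A_0|+N/\Lambda)$.*

*Proof.* Constants depend only on $p$ and $m_0$.

*Step 1: four Lipschitz functions.* Join two states of $S_1$ if there is a transition between them in either direction. By Assumption 1, this graph has bounded degree. The set $A_1$ of states within distance $m_0$ of $A_0$ therefore has size at most $C|A_0|$. On $S_1\setminus A_0$, consider
$$\phi_1(x)=\mathrm{dist}(x,A_0),\quad\phi_2(x)=\log G(x),\quad\phi_3(x)=\log v(x),\quad\phi_4(x)=\Lambda_x.$$
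We claim that each changes by at most a constant $\kappa\ge1$ along any edge with an endpoint outside $A_1$.

Such an edge $\{x,y\}$ lies on a directed loop of at most $m_0+1$ transitions in $S_1\setminus A_0$. For each transition $z\to z'$ of this loop, $G(z')\ge pG(z)$ and $v(z)\ge p^2v(z')$. This proves the claim for $\phi_2$ and $\phi_3$, and it is clear for $\phi_1$.

For $\phi_4$, take a cycle that visits $x$ and insert the loop at its first visit there. This map is injective and produces a cycle that visits $y$. It preserves $V$, does not decrease $U$, and multiplies the probability by at least $p^{m_0+1}$. Hence $u(y)\ge p^{m_0+1}u(x)$, and the same holds with $x$ and $y$ interchanged.

*Step 2: the set.* Let $\beta\in(0,1)$ be a constant to be chosen in Step 5. The hypothesis on $\Lambda$ lets us assume $\beta\Lambda\ge2\kappa$. For $j\ge0$, put
$$\ell_j=\beta2^j\Lambda,\qquad S^{(j)}=\{x\in S_1\setminus A_1:\Lambda_x<2^{j+2}\Lambda\}.$$
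For $1\le i\le4$, let
$$W_{ij}=\{x\in S^{(j)}:\phi_i(x)\in o_{ij}+[0,\kappa]+\ell_j\mathbb Z\}.$$
By averaging over the offset $o_{ij}\in[0,\ell_j)$, we can choose it so that $|W_{ij}|\le\kappa|S^{(j)}|/\ell_j$. Set $A=A_1\cup\bigcup_{i,j}W_{ij}$. Summing a geometric series for each $x$ gives
$$|A|\le|A_1|+\frac{32\kappa}{\beta}\sum_{x\in S_1}\frac1{\Lambda_x}.$$

*Step 3: the cells.* Let $O$ be a connected component of $S_1\setminus A$, and let $x_0$ minimize $\Lambda_x$ on $O$. Choose $j$ with $2^j\Lambda\le\Lambda_{x_0}<2^{j+1}\Lambda$, and write $\ell=\ell_j$. Each $\phi_i(x_0)$ lies in an open gap of length $\ell-\kappa$ between two of the bands defining $W_{ij}$.

Suppose that all four values at some $x\in O$ lie in these gaps, and let $y\in O$ be a neighbor of $x$. Then $\Lambda_y<\Lambda_{x_0}+\ell<2^{j+2}\Lambda$, so $y\in S^{(j)}$. Since $y\notin A$, none of its four values lies in a band. By Step 1, none has jumped across a band. By induction, each $\phi_i$ varies by less than $\ell$ on $O$.

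If $a\in A$ is adjacent to $O$, we also have
$$\ell\le\beta\Lambda_{x_0}\le\beta(\Lambda_a+\kappa)\le2\beta\Lambda_a.\tag{2}$$

*Step 4: lengths and likelihood ratios.* Since $\phi_1$ varies by less than $\ell$, a shortest path from any $x\in O$ to $A_0$ leaves $O$ within $2\ell$ edges. Thus some directed path in $S_1$ leaves $O$ within $2m_0\ell$ transitions.

The kernels $Q$, $Q^*$, and $\tilde R(x,y)=R(x,y)v(y)/v(x)$ are substochastic on $S_1\setminus A_0$. Each gives weight at least $p^2e^{-\kappa}$ to every transition of this path, up to its first exit from $O$. Under each kernel, the chance of leaving $O$ within $2m_0\ell$ steps is therefore at least $e^{-C\ell}$ from every starting state. So the first two moments of the time spent in $O$ are at most $e^{C\ell}$.

The row sums of $R$ are at most $1/p$, and $\log v$ varies by less than $\ell$ on $O$. Using a subscript for restriction to $O$, the likelihood ratio from $x\in O$ until exit has second moment at most
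$$\frac1p\sum_{k\ge0}\sum_{z\in O}R_O^k(x,z)\le\frac{e^\ell}p\sum_{k\ge0}\sum_{z\in O}\tilde R_O^k(x,z)\le e^{C\ell}.$$
A trajectory either ends after one step or passes through a single cell. By (2),
$$\max\{E_aT^2,\;E_a^*T,\;E_a^*L^2\}\le e^{C\beta\Lambda_a},\qquad a\in A,\tag{3}$$
where $C$ does not depend on $\beta$.

*Step 5: the variance.* Consider any transition $x\to y$ of a trajectory from $a$. Proposition 2 bounds $|\eta(x)-\eta(y)|$. It also bounds $f(x)$, because $f=\eta-Q\eta$ on $S_1$. Step 3 compares $u(x)/G(x)$ with $u(a)/G(a)$. Together they show that both quantities are at most
$$e^{C\beta\Lambda_a}\,\eta(w)\,u(a)/G(a).$$
Hence $B$ is at most $T$ times this bound. Erasing loops from the trajectory shows that $|Z|$ is at most $N$ times this bound. By (3),
$$G(a)(s_a+\sigma_a)\le N\eta(w)\,u(a)\,e^{C\beta\Lambda_a}.$$
Choose $\beta$ so that $C\beta\le1/4$. Then $u(a)e^{C\beta\Lambda_a}\le u(a)^{3/4}e^{\Lambda/4}\le e^{\Lambda/4}$. Summing over $a$ gives $\mathrm{RV}(A)\le N^4e^{\Lambda/2}\le e^\Lambda$. ∎

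By (3), the theorem remains true if $s_a^2$ and $\sigma_a^2$ are multiplied by the mean lengths of the corresponding trajectories. It therefore also holds when the budget is counted in transitions.

## 4 A LOWER BOUND FOR EVERY RETURN SET

We now allow general measures $P_a^*$. On $\mathbb Z^D$, let $|\cdot|$ be the maximum norm, and let $\square(x,m)=\{y:|y-x|\le m\}$. Put $H=h+\gamma$, which is harmonic on $S_1\setminus\{w\}$.

**Assumption 3.** *We have $f\equiv1$ and $S\subset\mathbb Z^D$, and every step has norm at most one. There are a set $\Omega\subset S_1\setminus\{w\}$ and a probability law $q$, whose support generates $\mathbb Z^D$ as an additive semigroup, such that $Q(x,x+z)=q(z)$ for $x\in\Omega$. For some $\xi\ne0$, the twist $q^\circ(z)=q(z)e^{\xi\cdot z}$ is a probability law. For some $K\ge\max(N,3)$,*
$$E_x[\tau_w\wedge\Gamma]\le K,\qquad x\in S_1,\tag{4}$$
$$g(x)H(y)\le K\gamma\,e^{\xi\cdot(y-x)},\qquad x,y\in\Omega.\tag{5}$$

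In the examples, $K$ is polynomial in $N$. Condition (5) is what we mean by saying that the twist $q^\circ$ governs $\Omega$. It bounds the probability that a cycle conditioned on $V=1$ follows a given path in $\Omega$, from its first visit to the path's starting state, by $K$ times the $q^\circ$-probability of that path.

**Assumption 4.** *There is a $\delta\in(0,1)$ with the following property. Under every $P_a^*$, whenever the trajectory takes a step from a state of $\Omega$, the conditional law $q'$ of that step given the past satisfies $\sum_z\sqrt{q'(z)q^\circ(z)}\le1-\delta$.*

Any sampler that uses one law $q^*\ne q^\circ$ throughout $\Omega$ qualifies. Dependence on the return state, the current state, and the history is also allowed.

**Theorem 4.** *Under Assumptions 3 and 4, there are constants $c,C>0$, depending only on $q$, $\xi$, and $\delta$, such that if $\Lambda\ge\log K$ and $\mathrm{RV}(A)\le e^\Lambda$, then*
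$$|A|\ge c\sum_{x:\ \square(x,C\Lambda_x)\subset\Omega}\frac1{\Lambda_x}.$$

We first show that a cube of radius of order $\Lambda_x$ about $x$ must contain as many return states as one of its faces, up to a constant. We then show that no return state is counted by too many of these cubes. The hypotheses of Theorem 4 are in force throughout the section.

Two preliminary facts will be used. First, there is a constant $C_0$ such that every $z\in\mathbb Z^D$ is a sum of at most $C_0|z|$ steps in the support of $q$.

Second, let $\bar u=gH/(2\gamma)$, so that $\bar u\le1$. By (4), $1\le E_wU\le K$ and $E_wU^2\le2K^2$. Hence $g(x)/K\le E_w[UI_x]/E_wU\le K\sqrt{2g(x)}$. It follows that
$$\bar u/K\le u\le2K\sqrt{\bar u},\qquad g\le\nu\le Kg,\tag{6}$$
where the last inequality comes directly from (4). In particular, $\Lambda_x$ and $\Lambda+\log(1/\bar u(x))$ agree within absolute constant factors.

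### 4.1 Return States in One Cube

**Proposition 5.** *There are constants $c_1>0$ and $C_1\ge1$ such that, if $\ell=\lceil C_1\Lambda_x\rceil$ and $\square(x,2\ell)\subset\Omega$, then*
$$|A\cap\square(x,2\ell)|>c_1\ell^{D-1}.$$

*Proof.* For a sequence $\omega$ of $\ell$ steps, write $q(\omega)$ and $q^\circ(\omega)$ for the product probabilities, and $\Delta(\omega)$ for the displacement. Since $q\ne q^\circ$, there is an $\alpha>0$ with
$$e^{-8\alpha}\ge\max\Big\{1-\delta,\ \sum_z\sqrt{q(z)q^\circ(z)}\Big\}.$$

Let $P'$ be either $q$ or the conditional sampling law, given the past, of the next $\ell$ steps of a trajectory. In the second case, restrict it to sequences that stay in $\Omega\setminus A$. Conditioning one step at a time gives $\sum_\omega\sqrt{P'(\omega)q^\circ(\omega)}\le e^{-8\alpha\ell}$. By Markov's inequality,
$$q^\circ\{\omega:P'(\omega)>e^{-8\alpha\ell}q^\circ(\omega)\}\le e^{-4\alpha\ell}.\tag{7}$$
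By (6), we can choose $C_1$ so that
$$e^{\alpha\ell}\ge32K^2e^\Lambda/\bar u(x).\tag{8}$$

*Step 1: an important family of paths.* Since $H$ is harmonic,
$$\sum_\omega g(x)q(\omega)H(x+\Delta(\omega))=2\gamma\bar u(x).$$
By (5), each term is at most $K\gamma q^\circ(\omega)$. By (7) and (8), the terms with $q(\omega)>e^{-8\alpha\ell}q^\circ(\omega)$ contribute at most $\gamma\bar u(x)$. Group the remaining terms by their endpoints, of which there are at most $K$. We obtain a family $\mathcal T$ of sequences, all leading from $x$ to one state $y$, with
$$g(x)q(\mathcal T)H(y)\ge2\gamma e^{-\alpha\ell},\qquad q(\mathcal T)\le e^{-8\alpha\ell}.$$

*Step 2: translating the family off $A$.* Let $q_{\min}$ be the least positive value of $q$. Choose a constant $\beta>0$ with $(C_0+1)\beta\le1$ and $q_{\min}^{2C_0\beta}\ge e^{-\alpha}$. For $|z|\le\beta\ell$, there are paths in $\square(x,2\ell)$ from $x$ to $x+z$ and from $y+z$ to $y$, each with at most $C_0\beta\ell$ steps. Therefore
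$$g(x+z)H(y+z)\ge e^{-\alpha\ell}g(x)H(y).$$

Put $c_1=\beta^D/4$, and suppose the conclusion is false. There are at least $(\beta\ell)^D$ such shifts $z$. A fixed sequence in $\mathcal T$ visits at most $2\ell$ points. Started at $x+z$, it meets $A$ for at most $2\ell\cdot c_1\ell^{D-1}$ shifts, which is at most half of them.

Averaging over $\mathcal T$, we find a shift for which the sequences that avoid $A$ form a family $\mathcal W$ with $q(\mathcal W)\ge q(\mathcal T)/2$. With $x'=x+z$ and $y'=y+z$,
$$g(x')q(\mathcal W)H(y')\ge\gamma e^{-2\alpha\ell}.\tag{9}$$
Combining (9) first with $q(\mathcal W)\le e^{-8\alpha\ell}$ and then with (5) gives
$$g(x')H(y')\ge\gamma e^{6\alpha\ell},\qquad q^\circ(\mathcal W)\ge e^{-2\alpha\ell}/K\ge2e^{-4\alpha\ell}.\tag{10}$$

*Step 3: the trajectories that reach $x'$.* Let $\chi(a)$ be the $P_a$-probability that the trajectory visits $x'$. Then $\sum_aG(a)\chi(a)$ is the expected number of trajectories before $\Gamma$ that visit $x'$. This is at least the expected number of cycles that do so, which is $g(x')/\gamma$.

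Call $a\in A$ *low* if $H(a)\le H(y')/2$. For any other $a$, (6) gives
$$G(a)\le Kg(a)/\gamma\le2K/H(a)\le4K/H(y').$$
These states contribute at most $4K^2/H(y')$ to the sum. By (8) and (10), this is at most $g(x')/(2\gamma)$. Hence
$$\sum_{a\text{ low}}G(a)\chi(a)\ge\frac{g(x')}{2\gamma}.\tag{11}$$
Also, $H(y')\eta(w)\ge H(y')/\gamma\ge e^{6\alpha\ell}\ge4K$. So for low $a$, (1) and (4) give
$$\eta(a)-\eta(y')\ge\tfrac12H(y')\eta(w)-K\ge\tfrac14H(y')\eta(w).\tag{12}$$

*Step 4: the variance.* Let $\mathcal E_a$ be the following event. The trajectory from $a$ reaches $x'$, and the $\ell$ steps after its first arrival form a sequence $\omega\in\mathcal W$ whose conditional $P_a^*$-probability is at most $e^{-8\alpha\ell}q^\circ(\omega)$. Then $P_a^*(\mathcal E_a)\le e^{-8\alpha\ell}$.

By (7) and (10), the last restriction removes at most half of the $q^\circ$-mass of $\mathcal W$, whatever the past. All sequences in $\mathcal W$ have the same displacement, so $q$ and $q^\circ$ are proportional on $\mathcal W$. Hence $P_a(\mathcal E_a)\ge\chi(a)q(\mathcal W)/2$.

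The event is decided when the trajectory is at $y'$ and has not yet ended. Since $\eta$ is superharmonic, $E_a[Z;\mathcal E_a]\ge P_a(\mathcal E_a)(\eta(a)-\eta(y'))$. For low $a$, the Cauchy–Schwarz inequality and (12) give
$$(E_a^*[L^2Z^2])^{1/2}\ge e^{4\alpha\ell}E_a[Z;\mathcal E_a]\ge\tfrac18e^{4\alpha\ell}\chi(a)q(\mathcal W)H(y')\eta(w).$$
Multiplying by $G(a)$ and using (9) and (11), we obtain
$$\sum_aG(a)(E_a^*[L^2Z^2])^{1/2}\ge\tfrac1{16}e^{2\alpha\ell}\eta(w).$$

Finally, $E_a^*[LZ]=b(a)$, so $\sigma_a\ge(E_a^*[L^2Z^2])^{1/2}-b(a)$. Also $\sum_aG(a)b(a)=\eta(w)$. Thus $\mathrm{RV}(A)^{1/2}\ge e^{2\alpha\ell}/16-1$. By (8), this contradicts $\mathrm{RV}(A)\le e^\Lambda$. ∎

### 4.2 Summing over Cubes

**Proposition 6.** *There is a constant $C_2$ such that, if $m$ is a positive integer, $\square(x,2m)\subset\Omega$, and $|x'-x|\le m/C_2$, then*
$$\Lambda_{x'}\le C_2\left(\Lambda_x+|x'-x|^2/m\right).$$

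*Proof.* Let $\bar q$ be $q^\circ$ or its reflection $z\mapsto q^\circ(-z)$. Suppose that $0<F\le1$ on $\square(x,2m)$ and that $F(y)=\sum_z\bar q(z)F(y+z)$ for $|y-x|<2m$. We first show that
$$\log\frac1{F(x')}\le2\log\frac1{F(x)}+C+C\frac{|x-x'|^2}m.\tag{13}$$

Write $x-x'$ as a sum of $k\le C_0|x-x'|$ steps, with step $z$ used $k_z$ times. A walk of $m$ steps from $x$ with step counts $(n_z)$ ends at the same point as a walk of $m+k$ steps from $x'$ with counts $(n_z+k_z)$. Both walks stay in the cube if $C_2\ge C_0+1$.

If $n_z\le m\bar q(z)+s$ for all $z$, the ratio of the second multinomial probability to the first is
$$\frac{(m+k)!}{m!}\prod_z\frac{n_z!\,\bar q(z)^{k_z}}{(n_z+k_z)!}\ge\prod_z\left(\frac{m\bar q(z)}{n_z+k_z}\right)^{k_z}\ge e^{-Ck(s+k)/m}.$$
Take $s^2=m\log(2\cdot3^D/F(x))$. By Hoeffding's inequality, the excluded counts have probability at most $F(x)/2$. Harmonicity now gives
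$$F(x')\ge\tfrac12F(x)e^{-Ck(s+k)/m}.$$
Since $Cks\le s^2+C^2k^2$, this proves (13).

By (5) and (6), there are numbers $a_1,a_2>0$ with $a_1a_2=K^2\gamma$ such that
$$F_1(y)=\nu(y)e^{\xi\cdot y}/a_1\quad\text{and}\quad F_2(y)=H(y)e^{-\xi\cdot y}/a_2$$
are at most one on $\Omega$. The function $F_2$ is harmonic for $q^\circ$. Inside the cube, $\nu(y)=\sum_z\nu(y-z)q(z)$, so $F_1$ is harmonic for the reflected law.

Apply (13) to both functions and add. By (6), $F_1F_2$ lies between $2\bar u/K^2$ and $2\bar u/K$. Hence $\Lambda-\log(F_1F_2)(y)$ agrees with $\Lambda_y$ within absolute constant factors, and the result follows. ∎

*Proof of Theorem 4.* Put $\ell_x=\lceil C_1\Lambda_x\rceil$, and let $\Omega'$ be the set of $x$ with $\square(x,C\Lambda_x)\subset\Omega$. Here $C$ is chosen large compared with $C_1$ and $C_2$.

Suppose that $x,x'\in\Omega'$, that $\Lambda_x\le\Lambda_{x'}$, and that $\square(x,2\ell_x)$ meets $\square(x',2\ell_{x'})$. Then $|x-x'|\le8C_1\Lambda_{x'}$. Proposition 6 applies with $m=\lfloor C\Lambda_{x'}/4\rfloor$, and $C_2|x-x'|^2/m\le\Lambda_{x'}/2$. Hence $\Lambda_{x'}\le2C_2\Lambda_x$.

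Thus all the cubes $\square(x,2\ell_x)$, $x\in\Omega'$, that contain a given state have comparable radii. The sum of $\ell_x^{-D}$ over their centers is therefore at most a constant $C_3$. By Proposition 5,
$$c_1\sum_{x\in\Omega'}\frac1{\ell_x}\le\sum_{x\in\Omega'}\frac{|A\cap\square(x,2\ell_x)|}{\ell_x^D}\le C_3|A|.\qquad∎$$

## 5 APPLICATIONS

Both models below have states in $\mathbb Z_+^D$, with $w=0$ and $f\equiv1$. We call a sampler *static* if it has the same support as $Q$ and its step law depends only on which coordinates are zero. In particular, it does not change with the size of the model. Let $q$ and $q^*$ be the original and sampling step laws when no coordinate is zero. Consider the condition
$$\sum_z\frac{q(z)^2}{q^*(z)}\,e^{\xi'\cdot z}\le1\quad\text{for some }\xi'\in\mathbb R^D.\tag{14}$$
It implies Assumption 2, with $v(x)=e^{\xi'\cdot x}$ and with $A_0$ the set of states of $S_1$ that have a zero coordinate. It holds whenever $q^*(z)=q(z)e^{\xi'\cdot z}$, and in particular for standard simulation.

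Constants now depend on $D$, the rates, and the sampler. The symbol $\asymp$ means equality within such constant factors.

### 5.1 The Reliability Model

The system has $D$ types of components, with $r$ components of each type, and $x_i$ counts the failed components of type $i$. Each type suffers failures at rate $\lambda$. One repairman, with rate $\mu>D\lambda$, divides his effort equally among the types that have failures. The system is down once some $x_i=r$, so $S_1=\{0,\dots,r-1\}^D$.

Put $\epsilon=D\lambda/(D\lambda+\mu)<1/2$. From $x\in S_1\setminus\{0\}$, the embedded chain increases a uniformly chosen coordinate with probability $\epsilon$. Otherwise it decreases a uniformly chosen positive coordinate. From $0$, it increases a uniformly chosen coordinate.

Balanced failure biasing replaces $\epsilon$ by a parameter $\theta$. For this sampler, (14) becomes
$$2\epsilon(1-\epsilon)\le\sqrt{\theta(1-\theta)}.$$
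The value $\theta=1/2$ used by Calvin, Glynn, and Nakayama (2001) satisfies this for every $\epsilon$.

**Theorem 7.** *Fix a static sampler for this model. If $D=1$, suppose that $q^*(1)\ne1-\epsilon$. There are constants $c,C>0$ such that the following holds for all large $r$ and $C\log r\le\Lambda\le cr$. If (14) holds, then*
$$d(\Lambda)\asymp\begin{cases}r/\Lambda,&D=1,\\ r^{3/2}/\Lambda^{1/2},&D=2,\\ r^2\log(r/\Lambda),&D=3,\\ r^{D-1},&D\ge4.\end{cases}$$
*If (14) fails, then $d(\Lambda)\asymp r^D$.*

To prove this, we need estimates of $u$. Put $\zeta=\frac12\log((1-\epsilon)/\epsilon)>0$ and $\rho_0=2\sqrt{\epsilon(1-\epsilon)}<1$. Then
$$\psi(\xi'):=\sum_zq(z)e^{\xi'\cdot z}=\frac{\rho_0}D\sum_i\cosh(\xi_i'-\zeta).$$
Define $\zeta'>0$ by $\cosh\zeta'=D/\rho_0-(D-1)$, and let $\xi=(\zeta+\zeta',\zeta,\dots,\zeta)$. Then $\psi(\xi)=1$. The twist $q^\circ$ has positive drift in the first coordinate and zero drift in the others. The paths to failure thus skim an axis, like the bridges of Foley and McDonald (2005).

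Let $\varphi(x)=(x_2^2+\dots+x_D^2)/r$, and define
$$\Sigma=\{x\in S_1:x_1=\max_ix_i\},\qquad\Omega=\{x:r/3\le x_1\le2r/3,\ 1\le x_j\le r/3\text{ for }j\ge2\}\subset\Sigma.$$

**Proposition 8.** *For large $r$, we have $r^{-C}e^{-\xi_1r}\le\gamma\le Ce^{-\xi_1r}$, and*
$$g(x)\le Ce^{-\xi\cdot x-c\varphi(x)},\qquad H(x)\le Ce^{\xi\cdot x-\xi_1r},\qquad x\in\Sigma,\tag{15}$$
$$g(x)\ge r^{-C}e^{-\xi\cdot x-C\varphi(x)},\qquad h(x)\ge r^{-C}e^{\xi\cdot x-\xi_1r-C\varphi(x)},\qquad x\in\Omega.\tag{16}$$

*Proof.* *Upper bounds.* For $\xi'$ in the compact set $\{\psi=1\}$, let $F_{\xi'}(x)$ be the sum of $e^{\xi'\cdot\pi x}$ over all permutations $\pi$ of the coordinates. This function is symmetric, convex, and harmonic for $q$ on $\mathbb Z^D$.

Let $e_i$ denote the unit vectors. If $x_i\ge1$ and $x_j=0$, then $x-e_i$ is a convex combination of $x-e_j$ and the point obtained from $x-e_j$ by exchanging coordinates $i$ and $j$. Hence $F_{\xi'}(x-e_i)\le F_{\xi'}(x-e_j)$. Restricting repairs to the positive coordinates can therefore only decrease the mean of $F_{\xi'}$. That is,
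$$QF_{\xi'}\le F_{\xi'}\quad\text{on }S_1\setminus\{0\}.\tag{17}$$

Optional stopping gives $g(x)\le Ce^{-\xi'\cdot x}$, uniformly in $\xi'$. Since $F_\xi\ge e^{\xi_1r}$ on $S_0$, it also gives $h\le e^{-\xi_1r}F_\xi$. On $\Sigma$ we have $F_\xi(x)\le D!\,e^{\xi\cdot x}$. This proves the upper bounds for $\gamma=h(e_1)$ and for $H$.

To sharpen the bound for $g$, take a small constant $s>0$ and set $\xi_j'=\zeta+sx_j/r$ for $j\ge2$. Because $\zeta'>0$, we can restore $\psi(\xi')=1$ by choosing $\xi_1'$ with $0\le\xi_1-\xi_1'\le Cs^2\varphi(x)/r$. Then $(\xi'-\xi)\cdot x\ge(s-Cs^2)\varphi(x)$, which proves (15).

*Lower bounds.* Fix $x\in\Omega$. Consider paths in $\{1,\dots,r-1\}^D$ from $(1,\dots,1)$ to $x$, and paths in the same set from $x$ to $(r-1,1,\dots,1)$. For each of these two legs, we find paths of a common length with total $q^\circ$-probability at least $r^{-C}e^{-C\varphi(x)}$.

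Let $\Delta$ be the displacement of the leg, and put $m=\Delta_1/(q^\circ(e_1)-q^\circ(-e_1))\asymp r$. Prescribe the step counts
$$n_{-e_i}=\lceil mq^\circ(-e_i)\rceil+\max(-\Delta_i,0),\qquad n_{e_i}=n_{-e_i}+\Delta_i.$$
Their sum is $m'\asymp r$, and $n_z-m'q^\circ(z)=O(1+\sqrt{r\varphi(x)})$. Apply the standard lower bound for the probability of a type (Cover and Thomas 2006, Section 11.1), and bound relative entropy by the chi-squared divergence. The prescribed counts have probability at least
$$(m'+1)^{-2D}\exp\Big(-\sum_z\frac{(n_z-m'q^\circ(z))^2}{m'q^\circ(z)}\Big)\ge r^{-C}e^{-C\varphi(x)}.$$

Given the counts, the orders of the up and down steps in different coordinates are independent and uniform. In each coordinate, the walk starts or ends at one end of $[1,r-1]$, and both of its endpoints are at least $r/4$ from the other end.

Every ordering has a cyclic shift that does not cross the first end, so that end is respected with probability at least $c/r$. The other end is crossed with probability at most $Cre^{-cr}$, by the inequality of Hoeffding (1963) for sampling without replacement. All coordinates therefore stay in range with probability at least $r^{-C}$.

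On each leg, $q(\omega)=q^\circ(\omega)e^{-\xi\cdot\Delta}$. The initial steps from $0$ and the final step into $S_0$ cost only a constant factor, so (16) follows. The lower bound for $\gamma$ follows from $\gamma\ge g(x)h(x)$, taking $x_2=\dots=x_D=1$. ∎

*Proof of Theorem 7.* Assumption 1 holds with $m_0=1$. Away from $0$, the total number of failed components has drift $-(1-2\epsilon)$, so the means in (4) are $O(r)$. Proposition 8 gives (5) with $K=r^C$.

If $D\ge2$, permuting the coordinates of $q^\circ$ gives $D$ distinct laws. We may therefore label the types so that $q^*\ne q^\circ$. If $D=1$, this inequality is our hypothesis. Thus Assumptions 3 and 4 hold.

By Proposition 8 and (6), for $\Lambda\ge C\log r$,
$$\Lambda_x\ge c(\Lambda+\varphi(x))\ \text{ on }\Sigma,\qquad\Lambda_x\le C(\Lambda+\varphi(x))\ \text{ on }\Omega.\tag{18}$$

*Suppose that (14) holds.* For $D=1$, Theorems 3 and 4 immediately give $d(\Lambda)\asymp r/\Lambda$. Let $D\ge2$. The $D$ symmetric copies of $\Sigma$ cover $S_1$, and $|A_0|\le Dr^{D-1}$. Group the states of $\Sigma$ according to $\max_{j\ge2}x_j$. Theorem 3 and (18) give
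$$d(\Lambda)\le Cr^{D-1}+C\sum_s r^2s^{D-3},$$
where $s$ runs over the values $2^k\sqrt{\Lambda r}\le r$, $k\ge0$. The states with $\max_{j\ge2}x_j\le\sqrt{\Lambda r}$ contribute the same order as the first term of the sum.

For the lower bound, take the same values of $s$ up to $c'r$, where $c'$ is a small constant. Consider the disjoint sets on which $0.4r\le x_1\le0.6r$ and $s\le x_j<2s$ for all $j\ge2$. Each contains on the order of $rs^{D-1}$ states. On it, $\Lambda_x\le Cs^2/r\le Cc's$, so the cubes required in Theorem 4 lie in $\Omega$. Hence
$$d(\Lambda)\ge c\sum_{s\le c'r}r^2s^{D-3}.$$

When $\Lambda/r$ is below a small enough constant, the two bounds have the same order. The first term dominates for $D=2$, all terms are equal for $D=3$, and the last term dominates for $D\ge4$. This gives the stated orders.

*Suppose that (14) fails.* Then $2\sum_i\sqrt{R_i^+R_i^-}>1$, where $R_i^\pm=q(\pm e_i)^2/q^*(\pm e_i)$. The spectral radius of $R$ on an interior cube of radius $m$ is this number times $\cos(\pi/(2m+2))$. Fix $m\ge1$ so that it exceeds one.

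Consider the segments $0.4r\le x_1\le0.6r$ on which the other coordinates have fixed values in $[c'r,2c'r]$. If $c'$ is small, (15) and (16) show that $\log h$ increases by at least $cr$ along each segment, and that $h\ge\gamma e^{cr}$ there. One step changes $\log h$ by at most a constant. Hence at least $cr^D$ of these states satisfy $h(x+e_1)\ge(1+c)h(x)$. By (1) and (4), they satisfy $\eta(x)-\eta(x+e_1)>K$ for large $r$.

Suppose that $\square(x,m)$ contains no return state for one such $x$, and let $O$ be the component of $S_1\setminus A$ that contains it. The mean exit times from $O$ are at most $K$, so $\eta$ cannot be constant on the exit states of $O$. Take $a\in A$ adjacent to $O$ and an exit state $y$ with $\eta(y)\ne\eta(a)$. The matrix $R_O$ is irreducible and has spectral radius above one. Therefore $E_a^*[L^2;Y=y]=\infty$, and $\mathrm{RV}(A)=\infty$.

Finite variance thus requires $|A|\ge cr^D$. Theorem 3 with $A_0=S_1$ gives the matching upper bound. ∎

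When (14) holds, an order-optimal set can be written down without computing $u$ or $G$. In the proof of Theorem 3, replace $\Lambda_x$ by $\Lambda+c\,\mathrm{dist}(x,\text{axes})^2/r$. Also replace $\phi_1,\phi_2,\phi_3$ by the $D$ coordinates, of which they are Lipschitz functions. By (6) and (15), the variance bound changes only by a factor $r^C$. The result is a grid of walls whose mesh grows quadratically with the distance from the axes.

Assumption 4 cannot be dropped. Consider the state-dependent sampler with $Q^*(x,y)$ proportional to $Q(x,y)F_\xi(y)$. By (17), its likelihood ratio on a failing cycle is at most $Ce^{-\xi_1r}\le r^C\gamma$. It therefore has polynomial relative variance with the single return state $0$.

### 5.2 Jackson Networks

Consider the uniformized chain of a stable open Jackson network with $D$ single-server stations, each of which receives traffic. Let $\|x\|=\sum_ix_i$ and $S_0=\{x:\|x\|\ge r\}$.

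**Theorem 9.** *For a static sampler satisfying (14), there are constants $c,C>0$ such that $d(\Lambda)\le Cr^D/\Lambda$ for all large $r$ and $C\log r\le\Lambda\le cr$. Suppose in addition that all stations have the same load $\rho$, and that $q^*\ne q^\circ$, where $q^\circ$ is the twist with $\xi_i=\log(1/\rho)$ for all $i$. Then $d(\Lambda)\asymp r^D/\Lambda$ in this range. The lower bound does not require (14).*

*Proof.* Any transition can be undone within $2D$ steps by routing one customer out of the network and then one customer in, as needed. So Assumption 1 holds, and Theorem 3 gives the upper bound.

For the lower bound we use three standard facts. The stationary law is $\pi(x)\propto\rho^{\|x\|}$, and the time reversal is a Jackson network with the same loads (Kelly 1979). In a stable Jackson network, $E_x\tau_0\le C(1+\|x\|)$ (see Dai and Meyn 1995). The last fact gives (4), and the balance equation at an interior state shows that $q^\circ$ is a probability law.

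An excursion from $y$ visits $S_0$ with probability at most $\pi(S_0)/\pi(y)$. The mean time spent in $S_0$ between visits to $0$ is $\pi(S_0)/\pi(0)$. Hence
$$g(x)\le\frac{\pi(x)}{\pi(0)},\qquad h(y)\le Cr\,\frac{\pi(S_0)}{\pi(y)},\qquad\gamma\le\frac{\pi(S_0)}{\pi(0)}\le Cr\gamma.$$
These inequalities give (5) with $K=r^C$, where $\Omega$ is the set of states of $S_1$ with no zero coordinate. They also give $\gamma\le Cr^D\rho^r$.

Now let all coordinates of $x$ lie in $[c'r,2c'r]$, with $c'$ small. Reaching $S_0$ from $x$ takes at least $r/2$ steps. By Markov's inequality, the reversed chain reaches $0$ first with probability at least $1/2$. Reversing paths gives $\nu(x)\ge\rho^{\|x\|}/2$, so $g(x)\ge\rho^{\|x\|}/(2K)$.

By the traffic equations, the drift of coordinate $i$ under $q^\circ$ is $(1-\rho)q(-e_i)$. These drifts are nonnegative and have a positive sum. For large $r$, the twisted walk from $x$ therefore reaches $S_0$ before any coordinate vanishes with probability at least $1/2$. Hence $h(x)\ge\rho^{r-\|x\|}/2$.

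Thus $u(x)\ge r^{-C}$ at a number of states of order $r^D$, all at distance of order $r$ from the complement of $\Omega$. Theorem 4 completes the proof. ∎

The first assertion covers the interchange sampler of Parekh and Walrand (1989) for tandem queues. A vanishing fraction of the states therefore suffices to make its variance polynomial. The second assertion shows that the general bound of order $N/\Lambda$ in Theorem 3 is attained in every dimension.
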